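# PARALLEL CAUSAL DENOISING BEYOND GAUSSIAN DATA: WHEN ERRORS CAN AND CANNOT CANCEL

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal denoiser can start a position before its predecessors are clean. For Gaussian data, the resulting error is known never to cancel by the end of sampling. We study this question for every target with finite second moment that has the same null sets as the product of its marginals, allowing vector-valued positions and general monotone schedules. The stochastic sampler has the correct output law if and only if each position is conditionally independent of its predecessors given those that finish before it starts. The same condition determines when the deterministic sampler is correct at all times. It also determines when the deterministic output is correct for nonlinear autoregressions with Gaussian innovations, which include all Gaussian targets, and for binary or totally positive sequences on finite alphabets. This last statement needs a restriction on the target: we construct a six-point law whose deterministic errors cancel exactly.

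## 1 Introduction

Sequence diffusion models save time by working on several positions at once. Diffusion Forcing gives each position its own noise level (Chen et al., 2024), and pipelined video models begin a chunk while the previous one is unfinished (Zhang et al., 2027). With a causal denoiser, a later position then reads noisy context, and an earlier position cannot react to what the later one has become. Which schedules still produce the data distribution?

Anonymous (2026, Theorem 3.1) answers this for Gaussian targets with scalar positions. The deterministic sampler is correct at the end exactly when it is correct throughout, and both properties are equivalent to the vanishing of certain time-dependent conditional covariances. To our knowledge, this is the strongest existing characterization for the model. Its proof tracks a covariance determinant. For other targets the denoiser is nonlinear, and an early mistake changes the inputs on which all later updates are evaluated. Whether those updates can undo the mistake was left undecided.

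We show that the answer depends on the sampler. The main idea is to test the output against *shuffled* data, in which one position is drawn independently of its prefix. At the first position that starts too early, the stochastic sampler always gives such data too much weight.

We prove the following.

**An exactness criterion for general data.** One conditional independence per position characterizes the stochastic output and the deterministic path. We assume no Lebesgue density, smoothness, log-concavity or weak dependence.

**An extension of the Gaussian endpoint theorem, and its limit.** The criterion characterizes the deterministic output for Gaussian-innovation autoregressions with arbitrary mean functions, and for two classes of discrete laws. This equivalence fails for a binary position followed by a ternary one.

**The fewest exact batches.** Where the criterion applies, the minimum batch count is the number of vertices on a longest path in a dependence graph. Overlapping the batches does not help.

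## 2 Background and Motivation

**One denoiser defines two samplers.** DDPM injects fresh noise during generation (Ho et al., 2020), while DDIM and flow matching follow an ordinary differential equation (Song et al., 2021a; Lipman et al., 2023). With an optimal denoiser that sees the full state, their continuous-time versions have the same marginals (Song et al., 2021b). A causal mask breaks this agreement, so each sampler needs its own argument.

**Dependence within a batch is partly preserved.** A masked diffusion step draws its new tokens independently, so it can be exact only if they are conditionally independent (see Webb et al., 2026). Continuous denoising is different, because a later position keeps reading its predecessors as they improve. Its output does depend on them. The question is whether this dependence can be exactly right.

**Degenerate targets must be excluded.** Let $X_1=X_2$ be a uniform sign. If position 1 finishes first, position 2 is driven to the same value however early it started. We exclude such examples by the usual positivity condition of graphical models (Lauritzen, 1996). Every Gaussian law with positive definite covariance satisfies it.

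## 3 When parallel generation is exact for general data

**Targets and schedules.** Let $X=(X_1,\dots,X_H)\sim P$, where $X_i\in\mathbb R^{d_i}$ and $\mathbb E\|X\|^2<\infty$. Call $P$ *positive* if it has the same null sets as the product $P_1\otimes\cdots\otimes P_H$ of its marginals. Examples are all positive densities on a product domain and all fully supported laws on a finite grid.

We use the training path of Anonymous (2026). For an independent standard Gaussian $G$,

$$Y_i(t)=\alpha_i(t)X_i+b_i(t)G_i,\qquad \alpha_i=\sin(\pi q_i/2),\quad b_i=\cos(\pi q_i/2).\tag{1}$$

The functions $q_i$ are continuous, nondecreasing and piecewise $C^1$ on $[0,1]$, with finite one-sided derivatives, $q_i(0)=0$ and $q_i(1)=1$. The optimal causal denoiser is $m_i(t,y_{\le i})=\mathbb E[X_i\mid Y_{\le i}(t)=y_{\le i}]$.

**The two samplers.** Put $\tau_i=\alpha_i/b_i$ and $Z_i=Y_i/b_i=\tau_iX_i+G_i$. The *deterministic sampler* follows the velocity $\mathbb E[\dot Y_i\mid Y_{\le i}]$. Equivalently,

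$$\frac{d}{dt}\widehat Z_i=\dot\tau_i\,m_i(t,\widehat Y_{\le i}),\qquad \widehat Y_i=b_i\widehat Z_i,\qquad \widehat Z(0)=\xi\sim\mathcal N(0,I).\tag{2}$$

The *stochastic sampler* is continuous-time DDPM. With $a_i=\alpha_i^2$ and independent Brownian motions $W_i$, it reads

$$d\widetilde V_i=\frac{m_i(t,\widetilde Y_{\le i})-\widetilde V_i}{1-a_i}\,da_i+dW_i(a_i),\qquad \widetilde V_i=\alpha_i\widetilde Y_i,\qquad \widetilde V(0)=0.\tag{3}$$

The denoiser ignores coordinates with $\alpha_i=0$, so their values $\widetilde Y_i$ are not needed. Each statement below about a sampler includes the existence of a solution, in the sense of Appendix A.1.

Define the start time, finishing time and completed context by

$$s_i=\max\{t:\alpha_i(t)=0\},\qquad e_i=\min\{t:\alpha_i(t)=1\},\qquad C_j=\{i<j:e_i\le s_j\}.\tag{4}$$

**Theorem 3.1 (Exactness beyond Gaussian targets).** For every positive target with finite second moment and every schedule above, the following are equivalent:

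1. $\mathrm{Law}(\widetilde V(1))=P$;
2. $\mathrm{Law}(\widetilde V(t))=\mathrm{Law}\big((\alpha_i(t)Y_i(t))_{i\le H}\big)$ for every $t$;
3. $\mathrm{Law}(\widehat Y(t))=\mathrm{Law}(Y(t))$ for every $t$;
4. for every $j$,
$$X_j\perp X_{<j}\mid X_{C_j}.\tag{5}$$

They are also equivalent to

5. $\mathrm{Law}(\widehat Y(1))=P$

if $P$ belongs to either of the following classes.

- **(a)** For each $j\ge2$, $X_j=h_j(X_{<j})+K_j^{1/2}\varepsilon_j$. Here $h_j$ is measurable, $K_j$ is a fixed positive definite matrix, and $\varepsilon_j$ is standard Gaussian and independent of $X_{<j}$.
- **(b)** The positions are scalar with finite alphabets. Either all of them are binary, or $P$ is totally positive of order two (MTP$_2$): $P(x)P(x')\le P(x\wedge x')P(x\vee x')$.

Class (a) contains every nondegenerate Gaussian law. For those laws, statements 5 and 3 are the first two statements of Anonymous (2026, Theorem 3.1). The time-dependent covariance condition of that theorem therefore reduces to (5), which involves only the order of start and finishing times.

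**Why the stochastic error persists.** Suppose (5) holds before position $j$. Let $r=dP_{\le j}/d(P_{<j}\otimes P_j)$, so that $\mathbb E[1/r(X_{\le j})]=1$. Let $\Pi$ be the path law of shuffled data. Appendix A.2 constructs a positive path functional $R$ with

$$\mathbb E_\Pi R\le \mathbb E\big[1/r(\widetilde V_{\le j}(1))\big],\qquad \mathbb E_\Pi R^{-1}\le1 .$$

Adding the two bounds gives

$$\mathbb E\left[\frac1{r(\widetilde V_{\le j}(1))}\right]\ \ge\ 1+\mathbb E_\Pi\big(R^{1/2}-R^{-1/2}\big)^2.\tag{6}$$

The last term vanishes only if (5) holds at $j$. Thus one statistic of the final sample detects the error, whatever the schedule does afterwards.

**Deterministic errors can cancel.** It is natural to expect statement 5 to be equivalent to the others for every positive target. This is false, even with two scalar positions.

**Theorem 3.2 (Exact cancellation).** There are a fully supported law $P$ on $\{-1,1\}\times\{0,19,20\}$ and a piecewise linear schedule $q$ for which statement 5 holds and statements 1–4 fail.

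*Proof idea.* Position 2 pauses five times, and position 1 advances during the pauses. The output error consists of four conditional tail probabilities. We choose the target so that the $k$th error is dominated by pauses $k$ and $k+1$, which contribute with opposite signs. A multidimensional intermediate value theorem then balances all four errors (Appendix C). □

By class (b), no positive target with only binary scalar positions has this property.

## 4 From exactness to the fewest batches

Positivity gives each position a unique smallest sufficient context, by a standard argument. Suppose a function of $X_{<j}$ is almost surely a function of $X_C$ and also of $X_{C'}$. Under the product of the marginals, Fubini's theorem makes it a function of $X_{C\cap C'}$. The same holds under $P$, which has the same null sets. Apply this to the conditional characteristic function of $X_j$. The sets $C$ with $X_j\perp X_{<j}\mid X_C$ are then exactly the supersets of one set $\mathrm{pa}(j)$.

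Draw an edge $i\to j$ for each $i\in\mathrm{pa}(j)$, and let $\ell$ be the largest number of vertices on a directed path. A *batch schedule* completes groups of positions one after another, with a common signal level in each group. The groups need not be consecutive.

**Corollary 4.1 (Optimal exact batching).** Consider the stochastic sampler for any target in Theorem 3.1, or the deterministic sampler for a target in class (a) or (b). The output is exact if and only if $e_i\le s_j$ for every edge $i\to j$. The fewest batches in an exact schedule is $\ell$. Every exact schedule, with or without overlap, satisfies $\min_i(e_i-s_i)\le1/\ell$.

*Proof.* Condition (5) says that $\mathrm{pa}(j)\subseteq C_j$. The intervals $(s_i,e_i)$ along a directed path are therefore disjoint, which gives both bounds. To attain $\ell$ batches, put $j$ in batch $k$ when the longest path ending at $j$ has $k$ vertices. □

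For example, a positive Markov chain whose neighboring positions are all dependent has $\ell=H$. Every rolling schedule that overlaps two neighbors biases its stochastic sampler.

## 5 Conclusion

For positive targets, stochastic causal denoising is exact precisely when every position waits for its parents. The same rule governs the deterministic path, and it governs the deterministic output in classes well beyond the Gaussian one. It does not govern that output for all positive targets.

We do not decide whether deterministic cancellation can occur for a positive Lebesgue density or for a batch schedule. Our example uses atoms of very small probability and an interleaved schedule. All results concern the optimal denoiser in continuous time.

## A Proof of the general criterion

We prove that statements 1–4 of Theorem 3.1 are equivalent, by induction over positions. Statement 2 implies statement 1 by taking $t=1$. When $j$ is fixed, we write $\alpha,b,a,\tau$ for its schedule.

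### A.1 Conventions and noisy context

A solution of (2) or (3) is continuous on $[0,1]$. Its $j$th coordinate solves the equation on $[0,e_j)$ and is constant afterwards. We solve (3) one position at a time. Given the earlier paths, $\widetilde V_j$ is a weak solution whose drift is almost surely square integrable against $da_j$ on compact subsets of $[0,e_j)$.

Fix $j$ and let $C(t)=\{i<j:e_i\le t\}$. Choose $t_j\in(s_j,e_j)$ so that $C(t)=C_j$ on $[s_j,t_j]$. We compute posteriors by Bayes' formula. The law of $X_{\le j}$ given $Y_{<j}(t)$ is a fixed regular conditional law given $X_{C(t)}$, reweighted by

$$\exp\Big(-\tfrac12\sum_{i<j,\ i\notin C(t)}\|z_i-\tau_ix_i\|^2\Big),\qquad z_i=y_i/b_i.\tag{7}$$

Conditioning on $Y_j(t)$ as well adds the term $i=j$. All these weights lie in $(0,1]$.

To obtain a filtration, we use the bridge representation associated with Föllmer (1985). Let

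$$V_i(t)=a_i(t)X_i+\mathsf B_i(a_i(t)),$$

where the $\mathsf B_i$ are independent standard Brownian bridges, independent of $X$. Then $(X,V(t))$ has the same law as $(X,(\alpha_iY_i(t))_i)$, and $V(1)=X$. Given $V_i(t)$, the earlier path of $V_i$ is a bridge independent of $X$. Conditioning on paths up to time $t$ therefore gives the same posterior as conditioning on their values at $t$. Put $\mathcal A_t=\sigma(V_{<j}(u):u\le t)$.

**Lemma A.1 (Noisy context cannot be sufficient).** If $\mathbb E[e^{\mathrm i\omega\cdot X_j}\mid X_{<j}]$ is almost surely $\mathcal A_{t_j}$-measurable for every $\omega$, then (5) holds at $j$.

*Proof.* This function of $X_{<j}$ has zero conditional variance given $\mathcal A_{t_j}$. It is thus constant almost everywhere under almost every posterior. Since (7) is positive, the posterior has the same null sets as the law of $X_{<j}$ given $X_{C_j}$. Hence the function depends only on $X_{C_j}$. Taking all rational $\omega$ proves (5). □

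### A.2 The stochastic sampler

Assume that the sampler for positions before $j$ has the path law of $V_{<j}$. Work on the path space of positions up to $j$. Write $A$ for the prefix path, $B$ for the path of position $j$, and $X$ for their terminal values. Let $\mathbb P$ be the law of $V_{\le j}$, let $\Pi$ be the product of its $A$ and $B$ marginals, and let $\mathbb Q$ be the law of any solution of (3).

By positivity, we may take $0<r<\infty$ everywhere. The laws $\mathbb P$ and $\Pi$ use the same bridges given the endpoints, so

$$d\mathbb P/d\Pi=r(X),\qquad \mathbb E_\Pi[r(X)\mid A]=1 .$$

**The sampler's likelihood.** Let $\mathcal F_t$ be generated by both paths up to time $t$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(A)$. For $t<e_j$, define

$$\beta_t=\frac{m_j-B_t}{1-a},\qquad \bar\beta_t=\frac{\mathbb E_{\mathbb P}[X_j\mid B_t]-B_t}{1-a},\qquad \delta=\beta-\bar\beta .$$

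Given $X$, the process $B$ has drift $(X_j-B)/(1-a)$. The innovation theorem replaces this drift by its conditional expectation in a smaller filtration (Liptser & Shiryaev, 2001, Theorem 7.12). Thus, in the clock $a$,

- $J=B-\int\beta\,da$ is a Brownian motion for $(\mathbb P,\mathcal F)$;
- $\bar J=B-\int\bar\beta\,da$ is a Brownian motion for $(\Pi,\mathcal G)$.

By the second moment assumption, both drifts are square integrable on $[0,t]$ almost surely under $\mathbb P$, and hence under $\Pi$. We can therefore define the $\mathcal F_t$-measurable variable

$$L_t=\exp\Big(\int_0^t\delta\cdot d\bar J-\tfrac12\int_0^t\|\delta\|^2da\Big)=\exp\Big(\int_0^t\delta\cdot dJ+\tfrac12\int_0^t\|\delta\|^2da\Big).\tag{8}$$

We use the following form of Girsanov's theorem (Liptser & Shiryaev, 2001, Theorem 7.7, in its vector form). Suppose a nonanticipating drift $\beta$ is almost surely square integrable both along a solution and along Brownian motion. Then the solution's law has density $\exp(\int\beta\cdot dB-\frac12\int\|\beta\|^2da)$ with respect to Wiener measure.

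On $[0,t]$, the law of $B$ under $\Pi$ is a mixture of unfinished bridges, so it is equivalent to Wiener measure. The theorem therefore applies to both drifts, conditionally on almost every $A$. Dividing the two densities gives

$$\frac{d\mathbb Q}{d\Pi}\Big|_{\mathcal G_t}=L_t,\qquad t<e_j.\tag{9}$$

In particular, the solution is unique in law.

**Statement 4 implies statement 2.** Suppose (5) holds at $j$. Given $A$, the law of $X_j$ is $P(\cdot\mid X_{C_j})$, and $X_{C_j}$ is observed from time $s_j$ on. Hence $m_j=\mathbb E_{\mathbb P}[X_j\mid\mathcal G_t]$ for $t\ge s_j$. The innovation theorem in $\mathcal G$ shows that $\mathbb P$ is a solution, and (9) shows that it is the only one. By induction, the sampler has the path law of $V$ on every prefix that satisfies (5).

**Statement 1 implies statement 4.** Suppose (5) holds before $j$, so that the preceding construction applies. By (9), $L_t$ is a positive $(\Pi,\mathcal G)$-martingale. Let $L$ be its limit as $t\uparrow e_j$.

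Fatou's lemma gives $\mathbb E_\Pi[L\mathbf 1_E]\le\mathbb Q(E)$ for $E\in\bigcup_{t<e_j}\mathcal G_t$. This algebra generates the whole path $\sigma$-field, since $B$ is continuous and is constant after $e_j$. The monotone class theorem extends the bound to all events. With $R=L/r(X)$, we obtain

$$\mathbb E_\Pi R\le\mathbb E_{\mathbb Q}[1/r(X)] .$$

The second expression in (8) shows that $1/L_t$ is a positive $(\mathbb P,\mathcal F)$-local martingale. Another application of Fatou's lemma gives

$$\mathbb E_\Pi R^{-1}=\mathbb E_{\mathbb P}[1/L]\le1 .$$

These two bounds prove (6).

If the output law is $P$, the left side of (6) equals one, so $L=r(X)$ almost surely under $\Pi$. Then $\mathbb E_\Pi L=1$. By Scheffé's lemma the martingale converges in $L^1$, and so $L_t=\mathbb E_\Pi[r(X)\mid\mathcal G_t]$. At $t=t_j$, this yields

$$e^{-a(1-a)\|\omega\|^2/2}\,\mathbb E_{\mathbb P}[e^{\mathrm ia\omega\cdot X_j}\mid X_{<j}]
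=\mathbb E_{\mathbb P}[e^{\mathrm i\omega\cdot B_t}\mid A]
=\mathbb E_\Pi[L_te^{\mathrm i\omega\cdot B_t}\mid A].$$

The last expression integrates an $\mathcal F_t$-measurable variable over a path $B$ that is independent of $A$. It is therefore $\mathcal A_t$-measurable. Since $a(t_j)>0$, Lemma A.1 gives (5) at $j$. □

### A.3 The criterion makes the deterministic path exact

**Lemma A.2 (Flow of the next position).** Suppose $\widehat Y_{<j}(t)$ has the law of $Y_{<j}(t)$ for every $t$. For almost every prefix path, the equation for $\widehat Z_j$ has a unique solution on $[0,e_j)$ from every $\xi_j$. The map $\xi_j\mapsto\widehat Z_j(t)$ is injective and $C^1$, with

$$\log\det\nabla_{\xi_j}\widehat Z_j(t)=\int_0^t\tau\dot\tau\,\operatorname{tr}\operatorname{Cov}\big(X_j\mid Y_{\le j}(u)=\widehat Y_{\le j}(u)\big)\,du .\tag{10}$$

*Proof.* Let $\mu_t$ be the law of $X_j$ given $Y_{<j}(t)=\widehat Y_{<j}(t)$, and let $M_t$ be its second moment. Since $\mathbb EM_t=\mathbb E\|X_j\|^2$, the function $M$ is almost surely integrable. It is also bounded on $[s_j,t_j]$, because the normalizer of (7) is continuous and positive there.

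Conditioning further on $Z_j=z$ reweights $\mu_t$ by $e^{-\|z-\tau x\|^2/2}$. The resulting second moment is at most

$$\min\big\{M_t\,e^{\|z\|^2+\tau^2M_t},\ \ 6\|z\|^2/\tau^2+4M_t\big\}.$$

The first bound is Jensen's inequality for the normalizer. The second holds because a weight decreasing in $\|z-\tau x\|^2$ cannot increase the mean of that quantity.

Differentiating Bayes' formula gives $\nabla_zm_j=\tau\operatorname{Cov}(X_j\mid Y_{\le j})$. So the field and its gradient have local bounds that are integrable on compact subsets of $[0,e_j)$. The field has at most linear growth once $\tau>0$. Carathéodory's existence and uniqueness theorem and Liouville's formula give the claims. □

**Statement 4 implies statement 3.** Assume the prefix has the correct law at all times, and that (5) holds at $j$. For $t\ge s_j$, the law $\mu_t$ equals the fixed law $\nu=P(\cdot\mid\widehat Y_{C_j}(1))$. The laws of $\tau X'+G_j$, with $X'\sim\nu$, solve the continuity equation for the field in (2).

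A weakly continuous solution of that equation is transported by the flow whenever the field is integrable against it and has time-integrable local bounds and local Lipschitz constants (Ambrosio et al., 2008, Proposition 8.1.8). The proof of Lemma A.2 supplies the local bounds. Hence, given the prefix path, $\widehat Y_j(t)$ has the law of $\alpha X'+bG_j$ for $t<e_j$.

By Jensen's inequality, the expected length of $\widehat Y_j$ is at most $\int_0^1\mathbb E\|\dot Y_j\|\,dt<\infty$. The limit at $e_j$ therefore exists, and its conditional law is $\nu$. At every time we have obtained the conditional law of $Y_j(t)$ given $Y_{<j}(t)$, which completes the induction. □

### A.4 An exact deterministic path forces the criterion

Assume statement 3, and assume (5) before $j$. Call $i$ *active* when $s_i<t<e_i$.

**The prefix denoisers lose no information.** We have $P_{<j}=\prod_{i<j}P(dx_i\mid x_{C_i})$. If $i$ has started, every position in $C_i$ has finished. After integrating out the positions that have not started, we see that the active ones are independent given the finished ones. Therefore

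$$m_i=\mathbb E[X_i\mid Y_{<j}(t)]\qquad\text{for every active }i<j.\tag{11}$$

**Comparing the two evolutions.** Take an open interval $T\subset(s_j,1)$ containing no start or finishing time. On $T$, write $C=C(t)$ and $Z=(Z_i)_{i<j,\,i\notin C}$. The sums below run over these indices. Let $\phi(x)$ be $\cos(\omega\cdot x)$ or $\sin(\omega\cdot x)$, and put

$$g=\mathbb E[\phi(X_j)\mid Y_{<j}(t)],\qquad \kappa_i=\operatorname{Cov}(X_i,\phi(X_j)\mid Y_{<j}(t)).$$

By (7), $g$ is smooth in $z$, with $\nabla_{z_i}g=\tau_i\kappa_i$.

For bounded $\chi$ and $\psi\in C_c^1$, differentiate the expectation of $\chi(X_C)\psi(Z)e^{\mathrm i\omega'\cdot Y_j}$ along both (1) and (2). The velocities are locally integrable, and the two expectations agree. The terms from position $j$ cancel by the tower property. For almost every $t\in T$, this leaves

$$\sum_i\dot\tau_i\,\mathbb E\big[\chi(X_C)\,\nabla_i\psi(Z)\cdot(X_i-m_i)\,e^{\mathrm i\omega'\cdot Y_j}\big]=0 .$$

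Using countable determining families, we can choose one exceptional set of times for all $\chi,\psi,\omega'$. Set $\omega'=\omega/\alpha_j$, integrate out $G_j$, take real or imaginary parts, and use (11). Almost surely,

$$\sum_i\dot\tau_i\,\mathbb E[\nabla_i\psi(Z)\cdot\kappa_i\mid X_C]=0\qquad\text{for all }\psi\in C_c^1 .$$

At fixed $t$ and $X_C$, choose $\psi(z)=g(z)\zeta(z/n)$, where $\zeta$ is a smooth cutoff equal to one near zero. Since $|g|\le1$ and $\kappa_i\in L^2$, letting $n\to\infty$ gives

$$\sum_i\tau_i\dot\tau_i\,\mathbb E\|\kappa_i\|^2=0 .\tag{12}$$

**The prefix reveals nothing more about $X_j$.** Consider the bounded martingale $g_t=\mathbb E[\phi(X_j)\mid\mathcal A_t]$. Itô's formula applied to Bayes' formula gives the standard filtering identity $d\langle g\rangle_t=\sum_i\|\kappa_i\|^2\,d(\tau_i^2)$ on $T$. By (12), $\mathbb Eg_t^2$ is constant on $T$.

The function $t\mapsto\mathbb Eg_t^2$ is left continuous by martingale convergence, because $V$ has continuous paths. It is right continuous by dominated convergence in (7), evaluated along (1), because $C(t)$ is constant just to the right of every time. It is therefore constant on all of $(s_j,1]$.

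It follows that $\mathbb E(g_1-g_{t_j})^2=0$. Since $g_1=\mathbb E[\phi(X_j)\mid X_{<j}]$, Lemma A.1 gives (5) at $j$. □

## B Targets whose deterministic errors cannot cancel

Statement 3 implies statement 5. For the converse, suppose (5) first fails at position $j$. By Appendix A.3, the prefix solution is unique, is independent of $\xi_j$, and has the correct law at all times. Lemma A.2 therefore applies. In each class, we find an event to which the output gives too little probability.

### B.1 Gaussian innovations

The argument is a pointwise version of the volume identity of Anonymous (2026). Write $h=h_j(X_{<j})$ and $K=K_j$. Given $X_{<j}$ and $Z_j=z$, the variable $X_j$ has mean $(I+\tau^2K)^{-1}(h+\tau Kz)$ and covariance $K(I+\tau^2K)^{-1}$. The law of total covariance turns (10) into

$$\det\nabla_{\xi_j}\widehat Y_j(t)=\det(b^2I+\alpha^2K)^{1/2}\,e^{\Gamma_t},$$

where

$$\Gamma_t=\int_0^t\tau\dot\tau\,\operatorname{tr}\operatorname{Cov}\big((I+\tau^2K)^{-1}h\mid Y_{\le j}=\widehat Y_{\le j}\big)\,du .$$

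As $t\uparrow e_j$, $\Gamma_t$ increases to a limit $\Gamma\in[0,\infty]$.

Since (5) fails, there is an event $\Omega_0$ of positive probability on which the law of $h$ given the generated value of $X_{C_j}$ is not a point mass. Positive reweighting preserves this property. On $\Omega_0$, the covariance in $\Gamma_t$ is thus nonzero throughout $[s_j,t_j]$, and $\Gamma>0$ for every $\xi_j$.

Fix the prefix path, let $U$ be the open unit ball, and set

$$S=h_j(\widehat Y_{<j}(1))+K^{1/2}U,\qquad E=\{\xi_j:\widehat Y_j(1)\in S\}.$$

Since $S$ is open, Fatou's lemma and the change of variables formula give

$$\int_Ee^{\Gamma}d\xi_j\le\liminf_{t\uparrow e_j}\int\mathbf 1\{\widehat Y_j(t)\in S\}\,e^{\Gamma_t}d\xi_j\le\frac{\operatorname{vol}(S)}{\sqrt{\det K}}=\operatorname{vol}(U).$$

Thus $\operatorname{vol}(E)\le\operatorname{vol}(U)$, with strict inequality on $\Omega_0$. Among sets of a given volume, the centered ball has the largest standard Gaussian measure. The generated standardized residual therefore lies in $U$ with probability strictly below $\Pr(\varepsilon_j\in U)$. The output law is not $P$. □

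### B.2 Binary and totally positive sequences

Choose a value $c$ for which the conditional laws $\{P(\cdot\mid x_{<j}):x_{C_j}=c\}$ of $X_j$ are not all equal. This family has a member $\nu^*=P(\cdot\mid x^*)$ such that $\nu/\nu^*$ is nonincreasing for every member $\nu$.

- In the binary case, maximize the probability of the larger symbol.
- In the MTP$_2$ case, set all free prefix coordinates to their largest values. This works because marginals of MTP$_2$ laws are MTP$_2$ (Karlin & Rinott, 1980).

Fix a prefix path that ends at $x^*$. Such paths have positive probability. For $t\ge s_j$, the law $\mu_t$ is a mixture of the family, so $\mu_t/\nu^*$ is nonincreasing. On $[s_j,t_j]$ every member has positive weight, so this ratio is also nonconstant. Let $m^*$ be the denoiser for the fixed prior $\nu^*$. Then $m_j\le m^*$ at every $z$, with strict inequality on $[s_j,t_j]$.

For $X'\sim\nu^*$, let $S_t$ and $f_t$ be the upper tail function and the density of $\tau X'+G_j$. Put $u_t=S_t(\widehat Z_j(t))$, and let $\bar\Phi$ be the standard Gaussian upper tail. Direct differentiation gives

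$$\dot u_t=\dot\tau\,f_t(\widehat Z_j)\,(m^*-m_j),\qquad u_{s_j}=\bar\Phi(\xi_j).\tag{13}$$

Hence $u_t$ is nondecreasing, and $u_{t_j}>\bar\Phi(\xi_j)$ for every $\xi_j$.

Let $\bar x$ be the largest symbol and $p=\nu^*(\bar x)\in(0,1)$. If the output is $\bar x$, then $\widehat Z_j-\tau x\to\infty$ for every $x<\bar x$, so $\lim u_t\le p$. This output therefore requires $u_{t_j}\le p$.

The set $\{\xi_j:u_{t_j}\le p\}$ is closed and lies in the open half-line $\{\bar\Phi(\xi_j)<p\}$. It misses an interval next to the endpoint, so its probability is below $p$. The sampler thus has the wrong conditional law at $x^*$. This completes the proof of Theorem 3.1. □

## C A six-point target with exact cancellation

We prove Theorem 3.2. Throughout, $N$ is a large constant, and asymptotic notation refers to $N\to\infty$.

### C.1 The target and its four errors

Put

$$(c_1,c_2,c_3,c_4)=(550,552,557,560),\qquad w_k=\bar\Phi(Nc_k),\qquad \theta_l=13+l\quad(1\le l\le5).$$

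Let $X_1$ be a uniform sign. Given $X_1=\pm1$, let $X_2\in\{0,19,20\}$ have the law $\nu_\pm$ defined by

$$\nu_-(\{19,20\})=w_1,\quad \nu_+(\{19,20\})=w_2,\quad \nu_+(\{20\})=w_3,\quad \nu_-(\{20\})=w_4 .\tag{14}$$

All six probabilities are positive, and the two positions are dependent.

Starting at time zero, raise $\tau_2$ from $0$ to $\infty$, with pauses at $N\theta_1,\dots,N\theta_5$. Position 1 moves only during these pauses. In pause $l$, its level $\tau_1$ rises from $\lambda_{l-1}$ to $\lambda_l$, where

$$0=\lambda_0<\lambda_1<\dots<\lambda_4<\lambda_5=\infty .$$

Piecewise linear functions $q_1,q_2$ realize this schedule. Since $C_2=\varnothing$, statements 1–4 fail. It remains to choose $\lambda_1,\dots,\lambda_4$ so that the output is exact.

**The first position.** Its equation is $d\widehat Z_1/d\tau_1=\tanh(\tau_1\widehat Z_1)$, and its output is $\sigma=\operatorname{sign}\xi_1$. Along the trajectory, its posterior mean is $\sigma\rho(\tau_1)$, where $\rho(\tau_1)=\tanh(\tau_1|\widehat Z_1|)$. The function $\rho$ depends only on $|\xi_1|$, and it increases continuously and strictly from zero to one. Write

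$$\rho_l=\rho(\lambda_l),\qquad p_l=\mathbb E(\rho_l-\rho_{l-1}).$$

Every strictly positive probability vector $p=(p_1,\dots,p_5)$ arises from a unique choice of levels, which depends continuously on $p$.

**The second position.** For $m\in[-1,1]$, let $S_l^m$ be the upper tail function of $N\theta_lX'+G_2$, where $X'\sim\frac{1+m}2\nu_++\frac{1-m}2\nu_-$. It is affine in $m$. Its slope $D_l$ satisfies

$$2D_l(z)=-(w_1-w_2)\big[\bar\Phi(z-19N\theta_l)-\bar\Phi(z)\big]+(w_3-w_4)\big[\bar\Phi(z-20N\theta_l)-\bar\Phi(z-19N\theta_l)\big].\tag{15}$$

While position 2 moves, its context is fixed, so its conditional tail probability is conserved, by the calculation in (13). Let $z_l$ be its state during pause $l$, and let $u_l$ be its tail probability after that pause. Then $u_0=\bar\Phi(\xi_2)$ is uniform, and

$$u_l=S_l^{\sigma\rho_l}(z_l),\qquad u_{l-1}=S_l^{\sigma\rho_{l-1}}(z_l)=u_l-\sigma(\rho_l-\rho_{l-1})D_l(z_l).\tag{16}$$

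Given $\xi_1$, the map $u_0\mapsto u_5$ is an increasing homeomorphism of $(0,1)$. After the fifth pause, position 2 follows the flow of $\nu_\sigma$. Up to a null set, its output is at least $x$ exactly when $u_5<\nu_\sigma([x,\infty))$.

Let $(\sigma_1,\dots,\sigma_4)=(-1,1,1,-1)$. Run (16) backward from $u_5=w_k$ with $\sigma=\sigma_k$, and call the resulting states $z_{kl}$. The generated counterpart of the $k$th probability in (14) is the mean of the resulting $u_0$. It equals $w_k-\sigma_kF_k(p)$, where

$$F_k(p)=\sum_{l=1}^5T_{kl},\qquad T_{kl}=\mathbb E\big[(\rho_l-\rho_{l-1})D_l(z_{kl})\big].\tag{17}$$

The map $F$ is continuous by dominated convergence. The output law is $P$ if and only if $F(p)=0$.

### C.2 Sizes and signs of the contributions

All estimates below are uniform in $p$ and $\xi_1$. We use $\bar\Phi(Nc+O(1))=e^{-N^2c^2/2+O(N)}$ for fixed $c>0$.

**Locating the states.** Let $I_k=[Nc_k-1,Nc_k+1]$. Since $20\theta_l\le360$, for $z\in I_k$ both $|D_l(z)|$ and $|S_l^m(z)-\bar\Phi(z)|$ are at most $w_1\bar\Phi(z-360N)$. This bound is $o(w_4)$, because $550^2+190^2>560^2$.

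Hence $S_l^m/w_k$ tends to infinity at the left end of $I_k$ and to zero at the right end. If $u_l=(1+o(1))w_k$, then (16) gives $z_{kl}\in I_k$ and $u_{l-1}=(1+o(1))w_k$. Backward induction places all five states $z_{kl}$ in $I_k$.

**Comparing the exponents.** Define

$$U_l^-(c)=c_1^2+(c-19\theta_l)^2,\qquad U_l^+(c)=c_3^2+(c-20\theta_l)^2,\qquad U_l=\min\{U_l^-,U_l^+\}.$$

For $z\in I_k$, equation (15) gives

$$D_l(z)=-e^{-N^2U_l^-(c_k)/2+O(N)}+e^{-N^2U_l^+(c_k)/2+O(N)} .$$

The difference $U_l^-(c_k)-U_l^+(c_k)=\theta_l(2c_k-39\theta_l)-7749$ takes the following values.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---:|---:|---:|---:|
| $l=k$ | $7$ | $36$ | $91$ | $20$ |
| $l=k+1$ | $-24$ | $-69$ | $-82$ | $-225$ |

Put $t_{kl}=p_le^{-N^2U_l(c_k)/2}$. The weight $\rho_l-\rho_{l-1}$ in (17) is nonnegative and has mean $p_l$. Therefore

$$|T_{kl}|\le t_{kl}e^{O(N)},\qquad T_{kk}=t_{kk}e^{O(N)},\qquad T_{k,k+1}=-t_{k,k+1}e^{O(N)}.\tag{18}$$

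### C.3 Balancing all four errors

The function $U_l(c)-c^2$ is continuous and piecewise linear, with slopes $-38\theta_l$ and $-40\theta_l$. For $l\le4$, the difference $\Delta_l=U_l-U_{l+1}$ thus has slope at least

$$38\theta_{l+1}-40\theta_l=38-2\theta_l\ge4 .$$

Consecutive values $c_k$ differ by at least two. So $\Delta_l(c_k)-\Delta_l(c_l)$ is at least $8$ for $k>l$ and at most $-8$ for $k<l$.

For $y\in[-1,1]^4$, define a probability vector $p(y)$ by

$$p_{l+1}/p_l=\exp\big(-N^2[\Delta_l(c_l)+y_l]/2\big),\qquad 1\le l\le4 .$$

Then

$$\frac{t_{k,l+1}}{t_{kl}}=\exp\big(N^2[\Delta_l(c_k)-\Delta_l(c_l)-y_l]/2\big).$$

This ratio is at least $e^{7N^2/2}$ for $l<k$, equals $e^{-N^2y_k/2}$ for $l=k$, and is at most $e^{-7N^2/2}$ for $l>k$.

On the face $y_k=1$, the term $t_{kk}$ exceeds every other $t_{kl}$ by a factor of at least $e^{N^2/2}$. On the face $y_k=-1$, the same holds for $t_{k,k+1}$. For large $N$, (18) makes $F_k(p(y))$ positive on the first face and negative on the second.

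The Poincaré–Miranda theorem states that a continuous map $[-1,1]^4\to\mathbb R^4$ with these boundary signs has a zero. The schedule at that zero generates $P$ exactly. □

## D Additional related work

**Causal restrictions and parallel updates.** Cai et al. (2026) obtain exact streaming generation with a denoiser that sees the whole active window, and they report a large empirical loss under a causal mask. Zhang et al. (2027) analyze, to first order, how changing the history read by one denoising step affects the output. Webb et al. (2026) show that the costs of independent token updates add when each position is written once under a suitable scheduler. They leave the corresponding endpoint question open for samplers that revisit positions. Our samplers revise each position continuously, and our results do not cover their discrete rewriting rules.

**Causal likelihoods.** The factor $L$ in Appendix A.2 is a continuous-time form of the causally conditioned likelihood ratio behind directed information (Massey, 1990). Averaging under the product of the marginals comes from lautum information (Palomar & Verdú, 2008) and its directed version (Permuter et al., 2011). Those ideas suggested our test. The additional step is the reciprocal bound (6), which detects a path discrepancy from the terminal sample alone and does not require any of these information quantities to be finite.
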